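\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb E}

\title{Critical Decision Timescales in Max-Pressure Signal Control:\\ A Split-Dependent Threshold, Queue Bounds, and Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tan} states that asynchronous max-pressure (MP) signal control is strongly stable when each intersection uses a decision interval $\kappa T_c$, $1<\kappa\le2$. Here $T_c=I/(1-\rho)$, $I$ is the switching loss and $\rho$ is the local load. We sharpen this theorem in the same model, with infinite storage, bounded arrivals and fixed turning fractions. The theorem tacitly requires that any movement can be dropped from a phase. We give a counterexample without this property, remove the need for it by holding movements virtually, and prove three results for the resulting controller.

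First, for constant mean demand and disjoint phases with largest flow ratio $y^*$, the threshold $T_c$ can be lowered to $T^*=I+I\min\{\rho,2(\rho-y^*)\}/(1-\rho)$. This holds provided the interval is at least $I/\delta_0$, where $\delta_0>0$ depends on the network but not on the load. At an isolated intersection with unit-rate, single-movement phases, the proviso is unnecessary and $T^*$ is the exact threshold over demands with bounded bursts. Second, Tan's intervals give a mean total queue of order $I/(1-\rho)$, a factor $1/(1-\rho)$ below the earlier bound. Third, if competing phases are discounted by $1-I/T$, any fixed interval $T\ge I/\delta_0$ is stable under arbitrarily time-varying demand with loads at most $\rho<1$, and the mean total queue is $O(T/(1-\rho))$. The order $I/(1-\rho)$ cannot be improved in general by any controller.
\end{abstract}

\section{Introduction}

Max-pressure (MP) control serves the phase with the largest imbalance between upstream and downstream queues. It descends from the backpressure rule of \citet{te} and was brought to road networks by \citet{wong} and \citet{varaiya}; see \citet{review} for a recent survey. The classical theory ignores the service lost at a phase change. Once this loss is counted, the interval between decisions affects both capacity and delay.

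\citet{tan} studies this interval directly. Reserving one loss $I$ in every interval $T$ gives the critical timescale $T_c=I/(1-\rho)$ at load $\rho$. In the resulting Variable-Timescale Max-Pressure (VT-MP) controller, each intersection uses $\kappa$ times its own critical timescale, and Theorem~1 of that paper asserts strong stability of the asynchronous network. For a common interval, its Proposition~3 bounds the mean total queue by a multiple of
\begin{equation}\label{eq:old}
\frac{T^2}{(1-\rho)T-I}=\frac{\kappa^2}{\kappa-1}\cdot\frac{I}{(1-\rho)^2}\qquad(T=\kappa T_c).
\end{equation}
The SUMO-MP software of \citet{sumo} adopts the same timing rule. It also scores phases with positive parts of pressures and discounts interrupted movements by the productive fraction $1-I/T$.

Another line of work obtains stability without knowing the load, by switching less often as queues grow \citep{ab,celik}. For road networks, Biased Max-Pressure \citep{bmp} uses a relative bias that vanishes for large pressures, together with network-wide superframes, and leaves delay optimality open. Switching-Curve Max-Pressure \citep{scmp} uses a sublinear switching threshold. For a server that serves one queue at a time, \citet{bmw} bound the $(1-\alpha)$th moment of the total queue by $O(1/(1-\rho))$, where $\alpha>0$ is a policy parameter. Hysteresis has also been analyzed for input-queued switches \citep{wmj} and overloaded parallel queues \citep{chan}.

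These results leave open whether $T_c$ is the true threshold for MP with a fixed interval, whether the square in Eq.~\eqref{eq:old} is real, and whether a constant discount preserves the capacity of a network. There is also a preliminary issue. Backpressure analyses usually assume that a service vector remains feasible when any coordinate is set to zero \citep[e.g.,][Assumption~1]{stg}. The VT-MP theorem omits this assumption, and Proposition~\ref{prop:counter} shows that it can then fail. We therefore use MP with \emph{virtual holding}, which contains the original rule when the assumption holds and applies to every phase list.

Our main result, Theorem~\ref{thm:main}, covers asynchronous networks under this controller. It yields three contributions, in which $\delta_0>0$ is a constant of the network.
\begin{enumerate}
\item \emph{A lower critical timescale.} For disjoint phases, constant mean demand and intervals of at least $I/\delta_0$, the threshold $T_c$ can be replaced by the split-dependent $T^*$ of Eq.~\eqref{eq:Tstar} (Corollary~\ref{cor:split}). The ratio $T^*/T_c$ can be arbitrarily small. At an isolated intersection with unit-rate, single-movement phases, $T^*$ is exact over demands with bounded bursts (Theorem~\ref{thm:exact}).
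\item \emph{An additive cost for long intervals.} The interval length is added to our queue bound and is not divided by the service reserve. For VT-MP this removes a factor $1/(1-\rho)$ from Eq.~\eqref{eq:old} and extends the bound to heterogeneous intervals (Corollary~\ref{cor:vtmp}). The new order is optimal in general (Proposition~\ref{prop:lower}).
\item \emph{No load-dependent timescale under discounting.} With the discount $1-I/T$, one fixed interval $T\ge I/\delta_0$ serves every time-varying demand whose loads stay bounded below one (Corollary~\ref{cor:discount}).
\end{enumerate}

The main tool is a Lyapunov function for which a nearly maximal phase is exactly maximal. It is inspired by the convex sets of \citet{di} for Skorokhod problems and by the perturbed Lyapunov functions of \citet{meyn}. The closest result in spirit is that of \citet{stg}, who show that MaxWeight without switching loss follows its fluid trajectory to within a constant times the cumulative arrival fluctuation.

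Section~\ref{sec:model} sets up the model and the controller, and Section~\ref{sec:theory} develops the tools. Section~\ref{sec:network} proves the network results, Section~\ref{sec:tight} examines their tightness, and Section~\ref{sec:conc} concludes.

\section{Max-Pressure Control with Switching Loss}\label{sec:model}

This section restates the model of \citet{tan} in matrix form and defines the controller. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $e_m$ for a unit coordinate vector.

\subsection{Traffic dynamics and local load}

There are $d$ movements, partitioned among the intersections $n\in\mathcal V$. The matrix $R$ has entry $r_{bc}$, the turning fraction, in row $(a,b)$ and column $(b,c)$, and zeros elsewhere. Its row sums are at most one. The network is open, so $(\Id-R)^{-1}$ exists and is nonnegative. From a deterministic initial state, the real-valued queues follow
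\begin{equation}\label{eq:dyn}
Q(t+1)=Q(t)+A(t)-(\Id-R^\top)D(t),\qquad D_m(t)=\min\{Q_m(t),S_m(t)\},
\end{equation}
where $S$ is the potential service and $0\le A_m(t)\le A_{\max}$. Given the history $\mathcal F_t$, the mean demand and the movement flows are
\[
\lambda(t)=\E[A(t)\mid\mathcal F_t],\qquad \nu(t)=(\Id-R^\top)^{-1}\lambda(t).
\]
Both may vary with time and depend on the past. The pressure of a state $q$ is $w(q)=(\Id-R)q$.

Intersection $n$ has finitely many phases $p$. Each has a service vector $\mu_n(p)\in\mathbb R^d_+$ supported on the movements of $n$, and every movement is served by some phase. The local load of a flow vector $z\ge0$ is
\[
\varrho_n(z)=\min\Big\{\sum_p\pi_p:\ \pi\ge0,\ \sum_p\pi_p\mu_n(p)\ge z\text{ on the movements of }n\Big\},
\]
and $\rho_n(t)=\varrho_n(\nu(t))$. The network is \emph{strongly stable} if
\[
\overline Q:=\limsup_{M\to\infty}\frac1M\sum_{t<M}\E\|Q(t)\|_1<\infty.
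\]

\subsection{Frames and lost slots}

Intersection $n$ divides time into frames at integer epochs $0=t_{n,0}<t_{n,1}<\cdots$, chosen without anticipation. Its switching loss is an integer $I_n\ge1$, and $I_{\max}=\max_nI_n$. The intervals $T_{n,k}=t_{n,k+1}-t_{n,k}$ satisfy $I_n<T_{n,k}\le T_{\max}$ for $k\ge1$. Frame $0$ only sets the offset: it has length at most $T_{\max}$, no loss, and an arbitrary decision.

One phase is displayed in each frame. If it differs from the previous phase, the first $I_n$ slots of the frame are \emph{lost}. All other slots are \emph{productive}. With $\ell_n(t)$ the indicator of a lost slot and $p_n(t)$ the displayed phase, $S(t)=\sum_n(1-\ell_n(t))\mu_n(p_n(t))$.

\subsection{Phase selection and virtual holding}

The rule of \citet{tan} maximizes $\mu_n(p)\cdot w(Q)$ at each epoch. Call a phase list \emph{closed} if setting any coordinates of a service vector to zero gives another service vector in the list. Appendix~B of that paper compares the chosen phase with a vector whose nonpositive-pressure coordinates have been set to zero. The comparison is valid for closed lists, but it cannot be justified in general.

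\begin{proposition}[Failure without closure]\label{prop:counter}
There is a network of two intersections in which the rule $\arg\max_p\mu_n(p)\cdot w(Q)$ is unstable at arbitrarily small constant loads, for every choice of decision intervals.
\end{proposition}

\begin{proof}
Each intersection has three movements $o,i,j$. Movement $o$ leaves the network, while $i$ and $j$ send all their traffic to movement $o$ of the other intersection. The main phase serves $o$ at rate $1$ and $i$ at rate $3$. The side phase serves $j$ at rate $1$. In every slot, $\varepsilon$ arrives at each $i$ and $4\varepsilon$ at each $j$, so both loads equal $9\varepsilon$.

Start empty with both side phases displayed. While they remain displayed, the state is symmetric, $Q_i(t)=\varepsilon t$ and $Q_j(t)+Q_o(t)=4\varepsilon t$. For $t\ge1$, the side pressure exceeds the main pressure by
\[
(Q_j-Q_o)-\big(Q_o+3(Q_i-Q_o)\big)=Q_j+Q_o-3Q_i=\varepsilon t>0.
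\]
Neither intersection ever switches, and no vehicle leaves.
\end{proof}

Our remedy lets the signal discharge the whole phase, while the controller treats movements of negative pressure as held. It uses the shadow-queue idea of \citet{bss}. Let $\mathcal B_n(p)$ be the set of vectors obtained from $\mu_n(p)$ by setting any subset of coordinates to zero, and let $\mathcal B_n=\bigcup_p\mathcal B_n(p)$.

\begin{definition}[MP with virtual holding]\label{def:ctrl}
The controller keeps virtual queues $X$, with $X(0)=Q(0)$, and the scores
\[
P_{n,p}(t)=\max_{s\in\mathcal B_n(p)}s\cdot w(X(t))=\mu_n(p)\cdot w(X(t))^+,\qquad P_n^*(t)=\max_pP_{n,p}(t).
\]
Intersection $n$ has a discount $\delta_n\in[0,1)$. At an epoch $t_{n,k}$, $k\ge1$, it keeps its phase if $\delta_n>0$ and the score of that phase is at least $(1-\delta_n)P_n^*$. Otherwise it selects any phase of maximal score. For the resulting phase $p$ it fixes a \emph{release vector} $s\in\mathcal B_n(p)$ attaining $P_{n,p}$. During the frame, $\widetilde D_m(t)=(1-\ell_n(t))\min\{X_m(t),s_m\}$ on its movements, and
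\[
X(t+1)=X(t)+A(t)-(\Id-R^\top)\widetilde D(t).
\]
\end{definition}

An intersection needs only its own exogenous arrivals and the virtual queues and departures of its neighbors. For closed lists, the rule of \citet{tan} is the special case $\delta_n=0$, $s=\mu_n(p)$, in which $X=Q$.

\begin{lemma}[Virtual queues dominate]\label{lem:virtual}
For every phase list and every $t$, $\|Q(t)\|_1\le\|X(t)\|_1$.
\end{lemma}

\begin{proof}
Let $Z(t)=\sum_{t'<t}(D(t')-\widetilde D(t'))$, so that $X=Q+(\Id-R^\top)Z$. We show $Z\ge0$ by induction. If $D_m(t)=S_m(t)$, then $D_m(t)\ge\widetilde D_m(t)$ and $Z_m$ does not decrease. Otherwise $D_m(t)=Q_m(t)$, and
\[
Z_m(t+1)=X_m(t)-\widetilde D_m(t)+(R^\top Z(t))_m\ge0.
\]
Hence $\|X\|_1-\|Q\|_1=((\Id-R)\mathbf 1)\cdot Z\ge0$.
\end{proof}

\section{Refined Decision-Timescale Theory}\label{sec:theory}

This section supplies three tools: a finer count of switching losses, a way to weight that count by pressure, and the Lyapunov function. A \emph{window} is a finite set of consecutive slots.

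\subsection{Switching credit and the split-dependent timescale}

A phase that occupies most frames cannot be entered in most frames. We exploit this by choosing a reference phase and charging its losses to the other phases.

\begin{lemma}[Switching credit]\label{lem:credit}
Suppose all frames after the initial one have length at least $T>I$, and let $c=(T+I)/(T-I)$. Fix a phase $p^\circ$. Set $g(t)=0$ in lost slots, $g(t)=1$ in productive slots of $p^\circ$, and $g(t)=c$ in other productive slots. Then $1-g(t)$ sums to at most $3I$ over every window.
\end{lemma}

\begin{proof}
Cut the window at the phase changes. Every piece contributes at most $I$. A piece other than the first and last has length $l\ge T$. If its phase is not $p^\circ$, it contributes $l-c(l-I)\le T-c(T-I)=-I$. No two pieces of $p^\circ$ are adjacent, so the interior pieces contribute at most $I$ in total.
\end{proof}

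In exchange for this credit, the flows served by the other phases must be inflated. Define the \emph{inflated load} $\widehat\rho_n(t)$ as the load obtained after multiplying $\nu_m(t)$ by $c$ for every movement $m$ of $n$ that some phase other than $p^\circ$ serves.

Suppose the demand has constant mean and the phases are \emph{disjoint}, meaning that each movement belongs to one phase. Let $y_p$ be the largest ratio of flow to service rate among the movements of phase $p$. Then $\rho=\sum_py_p$. If $p^\circ$ attains $y^*=\max_py_p$, then
\begin{equation}\label{eq:hat}
\widehat\rho=\rho+\frac{2I}{T-I}(\rho-y^*).
\end{equation}
Since $T_c=I+I\rho/(1-\rho)$, at least one of the conditions $T>T_c$ and $\widehat\rho<1$ holds exactly when $T$ exceeds
\begin{equation}\label{eq:Tstar}
\boxed{T^*=I+I\,\frac{\min\{\rho,\ 2(\rho-y^*)\}}{1-\rho}.}
\end{equation}
For example, $I=3$ and flow ratios $(0.8,0.1)$ give $T_c=30$ and $T^*=9$.

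\subsection{Pressure-weighted service reserve}

We describe spare capacity by a leaky-bucket condition in the manner of \citet{cruz}. It permits temporary overload.

\begin{definition}[Reserve]
A process $a(t)$ has \emph{reserve} $(\sigma,b)$, with $\sigma>0$ and $b\ge0$, if almost surely $a(t)-1+\sigma$ sums to at most $b$ over every window in $[T_{\max},\infty)$.
\end{definition}

\begin{lemma}[Weighted window sums]\label{lem:weight}
Suppose $a(t)$ sums to at most $b\ge0$ over every window in $[t_0,M)$, where $t_0\ge0$. If $H(t)\ge0$ and $|H(t+1)-H(t)|\le L$, then
\[
\sum_{t=t_0}^{M-1}H(t)a(t)\le b\,(H(t_0)+LM).
\]
\end{lemma}

\begin{proof}
Write $H(t)=\int_0^\infty\mathbf 1\{H(t)>h\}\,dh$. For each $h$, the set $\{t\in[t_0,M):H(t)>h\}$ is a union of maximal windows, each contributing at most $b$. The number of these windows integrates over $h$ to $H(t_0)+\sum_{t=t_0}^{M-2}(H(t+1)-H(t))^+$.
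\end{proof}

\subsection{A Lyapunov function that ignores near-ties}

Under the quadratic Lyapunov function, a decision of age $T$ costs $O(T)$ per slot. Dividing by the reserve produces the square in Eq.~\eqref{eq:old}. To avoid this cost, we use a function whose gradient turns every near-tie between service vectors into an exact tie. For a finite nonempty set $\mathcal H\subset\mathbb R^d\setminus\{0\}$, let
\[
\alpha(\mathcal H)=\min\Big\{\frac{\operatorname{dist}(h,\operatorname{span}\mathcal H')}{|h|}:\ h\in\mathcal H,\ \mathcal H'\subseteq\mathcal H,\ h\notin\operatorname{span}\mathcal H'\Big\}\in(0,1].
\]

\begin{lemma}[Flattened Lyapunov function]\label{lem:flat}
Let $0<\alpha\le\alpha(\mathcal H)$ and $\theta=(\alpha/4)^d/5$. For every $r>0$ there is a convex differentiable function $\Psi$ on $\mathbb R^d$ such that:
\begin{enumerate}
\item[(i)] $\Psi(0)=0$ and $\Psi(q)\ge\frac14((|q|-r)^+)^2$;
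\item[(ii)] $\nabla\Psi$ is $1$-Lipschitz;
\item[(iii)] if $h\in\mathcal H$ and $h\cdot\nabla\Psi(q)>0$, then $h\cdot q\ge h\cdot\nabla\Psi(q)+\theta|h|\max\{|q|,r\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:flat}. The margin proportional to $r$ will absorb the age of a decision. The margin proportional to $|q|$ will absorb the discount and the inflation factor.

\section{Asynchronous Network Control}\label{sec:network}

This section proves one bound for networks whose intersections may follow different timing conditions, and then specializes it.

\subsection{Stability and queue bound}

\begin{theorem}[Stability and queue bound for asynchronous MP]\label{thm:main}
There are constants $\delta_0\in(0,1/3]$, $C_1$ and $C_2$, depending only on $R$, the phase lists and $A_{\max}$, with the following property. Run the controller of Definition~\ref{def:ctrl}, and suppose each intersection $n$ is of one of three types:
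\begin{enumerate}
\item[(A)] $\delta_n=0$, and $\rho_n(t)+\ell_n(t)$ has reserve $(\sigma,b)$.
\item[(B)] $\delta_n=0$; for some $T_n\ge I_n/\delta_0$ we have $T_{n,k}\ge T_n$ for all $k\ge1$; and for some fixed reference phase, the load $\widehat\rho_n(t)$ inflated by $(T_n+I_n)/(T_n-I_n)$ has reserve $(\sigma,b)$.
\item[(C)] $0<\delta_n\le\delta_0$, and $\rho_n(t)$ has reserve $(\sigma,b)$.
\end{enumerate}
Let $J_n$ equal $0$, $I_n$ or $I_n/\delta_n$ in the respective cases, and let $J=\max_nJ_n$. Then the network is strongly stable and
\begin{equation}\label{eq:main}
\boxed{\overline Q\le C_1T_{\max}+C_2\,\frac{1+b+J}{\sigma}.}
\end{equation}
\end{theorem}

\begin{proof}
We fix the constants, show that the release vectors are exactly maximal for the gradient of $\Psi$, bound the drift, sum it, and return to the queues.

\emph{Step 1: constants.} Let $W=\|\Id-R\|$, $W'=\|(\Id-R)^{-1}\|$ and $\bar\mu=\max_{n,p}|\mu_n(p)|$. Let $\mu_{\min}$ be the smallest positive service rate. Then
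\[
|X(t+1)-X(t)|\le G:=\sqrt d\,(A_{\max}+W\bar\mu).
\]
Each $s\cdot w(X(t))$ with $s\in\mathcal B_n$, and hence each score, changes by at most $L:=\bar\mu WG$ per slot.

Let $\mathsf C=\operatorname{diag}(c_m)$, where $c_m$ is the inflation factor on the inflated movements of type~(B) intersections and $c_m=1$ elsewhere. Since $\delta_0\le1/3$, we have $1\le c_m\le2$. Also $\|\mathsf C^{-1}-\Id\|\le2\delta_0$. For every intersection put $\widehat\rho_n(t)=\varrho_n(\mathsf C\nu(t))$, which equals $\rho_n(t)$ for types (A) and (C). Let $g_n$ be the credit of Lemma~\ref{lem:credit} for type~(B), and let $g_n=1-\ell_n$ otherwise.

Define $\mathsf K=\mathsf C^{-1}(\Id-R)$ and
\[
\mathcal U=\{s'-s:\ s,s'\in\mathcal B_n,\ s\ne s',\ n\in\mathcal V\}.
\]
The singular values of $\mathsf K$ lie in $[1/(2W'),W]$, so
\[
\alpha(\mathsf K^\top\mathcal U)\ge\alpha:=\alpha(\mathcal U)/(2WW').
\]
With $\theta$ as in Lemma~\ref{lem:flat}, set
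\[
\eta=\frac{\theta\min_{u\in\mathcal U}|u|}{2W'},\qquad
\delta_0=\min\Big\{\frac13,\frac{\eta}{20\bar\mu W}\Big\},\qquad
r=\frac{(6L+2\bar\mu^2)T_{\max}}{\eta}.
\]
Neither $\eta$ nor $\delta_0$ depends on $\mathsf C$. Take $\Psi$ from Lemma~\ref{lem:flat} for $\mathcal H=\mathsf K^\top\mathcal U$, and write
\[
v(t)=\mathsf K\nabla\Psi(X(t)),\qquad H_n(t)=\max_{s\in\mathcal B_n}s\cdot v(t)=\max_p\mu_n(p)\cdot v(t)^+\ge0.
\]
By property (ii), $H_n$ changes by at most $L$ per slot. By property (iii), for $u\in\mathcal U$,
\begin{equation}\label{eq:flat}
u\cdot v(t)>0\ \Longrightarrow\ u\cdot\mathsf KX(t)\ge u\cdot v(t)+\eta\max\{|X(t)|,r\}.
\end{equation}
The definition of $\varrho_n$ also gives
\begin{equation}\label{eq:gauge}
v(t)\cdot z\le v(t)^+\cdot z\le\sum_n\varrho_n(z)H_n(t)\qquad(z\ge0).
\end{equation}

\emph{Step 2: exact maximality.} Let $t\ge T_{\max}$, and let $s$ be the release vector in force at $n$. It was chosen at an epoch $\tau>t-T_{\max}$ at which $s\cdot w(X(\tau))\ge(1-\delta_0)P_n^*(\tau)$. Hence, for every $s'\in\mathcal B_n$,
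\[
(s'-s)\cdot w(X(t))\le\delta_0P_n^*(t)+3LT_{\max}\le\delta_0\bar\mu W|X(t)|+3LT_{\max}.
\]
Replacing $w(X)$ by $\mathsf KX=\mathsf C^{-1}w(X)$ adds at most $4\delta_0\bar\mu W|X(t)|$. Therefore
\[
(s'-s)\cdot\mathsf KX(t)\le\tfrac14\eta|X(t)|+\tfrac12\eta r<\eta\max\{|X(t)|,r\}.
\]
By Eq.~\eqref{eq:flat}, $(s'-s)\cdot v(t)\le0$. Thus $s\cdot v(t)=H_n(t)$. In particular, $v_m(t)\ge0$ whenever $s_m>0$.

If $s_m>0$ and $v_m(t)>0$, apply Eq.~\eqref{eq:flat} to $u=s_me_m\in\mathcal U$. It gives
\[
s_mX_m(t)\ge s_mw_m(X(t))\ge\eta r\ge\bar\mu^2,
\]
so $X_m(t)\ge s_m$. In a productive slot we therefore have $v_m\widetilde D_m=v_ms_m\ge0$ for every movement $m$ of $n$. Every movement of the displayed phase has $c_m\ge g_n(t)$, so
\begin{equation}\label{eq:service}
\sum_{m\text{ at }n}c_mv_m(t)\widetilde D_m(t)\ge g_n(t)H_n(t).
\end{equation}
In a lost slot both sides are zero.

\emph{Step 3: drift.} We have $(\Id-R)\nabla\Psi(X(t))=\mathsf Cv(t)$ and $\lambda=(\Id-R^\top)\nu$. Property (ii) and Eqs.~\eqref{eq:gauge} and \eqref{eq:service} give, for $t\ge T_{\max}$,
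\begin{align}
\E[\Psi(X(t+1))-\Psi(X(t))\mid\mathcal F_t]
&\le\tfrac12G^2+v(t)\cdot\mathsf C\big(\nu(t)-\widetilde D(t)\big)\notag\\
&\le\tfrac12G^2+\sum_nH_n(t)\big(\widehat\rho_n(t)-g_n(t)\big).\label{eq:drift}
\end{align}

\emph{Step 4: switching losses.} We claim that, almost surely,
\begin{equation}\label{eq:account}
\sum_{t=T_{\max}}^{M-1}H_n(t)\big(\widehat\rho_n(t)-g_n(t)+\sigma\big)\le(b+3J_n)LM+O(1),
\end{equation}
where $O(1)$ is deterministic and independent of $M$. For type~(A) this is Lemma~\ref{lem:weight}. For type~(B), Lemma~\ref{lem:credit} bounds the window sums of $\widehat\rho_n-g_n+\sigma$ by $b+3I_n$, and Lemma~\ref{lem:weight} applies again.

For type~(C), Lemma~\ref{lem:weight} handles $\rho_n-1+\sigma$, and it remains to bound $\sum_{t<M}H_n(t)\ell_n(t)$. Since $c_m=1$ at this intersection and $\mathcal B_n\setminus\{0\}\subseteq\mathcal U$, Eq.~\eqref{eq:flat} gives $H_n(t)\le P_n^*(t)$. Let $\tau_1<\tau_2<\cdots$ be its phase changes. For $j\ge2$, the phase entered at $\tau_{j-1}$ had maximal score then, and its score at $\tau_j$ is below $(1-\delta_n)P_n^*(\tau_j)$. Hence
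\[
\delta_nP_n^*(\tau_j)\le2L(\tau_j-\tau_{j-1}).
\]
Because $\tau_j-\tau_{j-1}>I_n$, the lost slots of this change contribute at most
\[
I_n\big(P_n^*(\tau_j)+LI_n\big)\le3LJ_n(\tau_j-\tau_{j-1}).
\]
The first change contributes at most $LI_n\tau_1+O(1)$. Summing over $\tau_j<M$ proves Eq.~\eqref{eq:account}.

Now sum Eq.~\eqref{eq:drift}, take expectations, and use $\Psi\ge0$ and Eq.~\eqref{eq:account}:
\begin{equation}\label{eq:Havg}
\limsup_{M\to\infty}\frac1M\sum_{t<M}\sum_n\E H_n(t)\le\frac{\frac12G^2+|\mathcal V|L(b+3J)}{\sigma}.
\end{equation}

\emph{Step 5: from pressure to queues.} Let $Y=(\Id-R^\top)^{-1}X\ge0$. Since $\varrho_n(z)\le\|z\|_1/\mu_{\min}$, we have $\varrho_n(\mathsf CY)\le\Gamma|X|$ with $\Gamma=2\sqrt d\,W'/\mu_{\min}$. Property (i), convexity and Eq.~\eqref{eq:gauge} yield
\[
\tfrac14|X|(|X|-2r)\le\Psi(X)\le\nabla\Psi(X)\cdot X=v\cdot\mathsf CY\le\Gamma|X|\sum_nH_n.
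\]
Thus $|X|\le2r+4\Gamma\sum_nH_n$. Lemma~\ref{lem:virtual} gives $\|Q\|_1\le\sqrt d\,|X|$, and Eq.~\eqref{eq:Havg} proves Eq.~\eqref{eq:main} with
\[
C_1=2\sqrt d\,(6L+2\bar\mu^2)/\eta,\qquad C_2=4\sqrt d\,\Gamma\,(G^2+3|\mathcal V|L).\qedhere
\]
\end{proof}

\subsection{Implications for timing and performance}

The corollaries below concern the controller of Definition~\ref{def:ctrl}. The letter $C$ denotes a constant depending only on $R$, the phase lists and $A_{\max}$. The first corollary enlarges the set of stable intervals.

\begin{corollary}[Split-dependent critical timescale]\label{cor:split}
Let the mean demand be constant with all $\rho_n<1$, and let each intersection use a fixed interval $T_n$ and no discount. The network is strongly stable if every intersection satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $T_n>I_n/(1-\rho_n)$;
\item[(b)] its phases are disjoint, $T_n\ge I_n/\delta_0$, and $T_n$ exceeds its local $T^*$ from Eq.~\eqref{eq:Tstar}.
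\end{enumerate}
\end{corollary}

\begin{proof}
A window of length $l$ contains at most $I_nl/T_n+I_n$ lost slots. Under (a), the intersection is therefore of type~(A) with reserve $(1-\rho_n-I_n/T_n,\,I_n)$. If (b) holds and (a) fails, Eq.~\eqref{eq:hat} gives $\widehat\rho_n<1$, and the intersection is of type~(B). Take the smallest $\sigma$ and the largest $b$.
\end{proof}

The floor $I_n/\delta_0$ does not depend on the load. If at least two phases carry traffic and their flow ratios keep fixed proportions, then $T^*\to\infty$ as $\rho_n\to1$, so the floor is inactive near capacity.

\begin{corollary}[Queue bound for VT-MP]\label{cor:vtmp}
Let $\kappa>1$, $\rho_n(t)\le\bar\rho<1$ and $\sigma_0=(1-1/\kappa)(1-\bar\rho)$. Suppose the mean demand is constant, or is piecewise constant on periods of length at least $2I_{\max}/\sigma_0$. With no discount and $T_{n,k}=\lceil\kappa I_n/(1-\rho_n(t_{n,k}))\rceil$,
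\[
\overline Q\le C\,\frac{\kappa^2}{\kappa-1}\cdot\frac{I_{\max}}{1-\bar\rho}.
\]
\end{corollary}

\begin{proof}
Let $a(t)=\rho_n(t)+\ell_n(t)-1+\sigma_0$, so that $a(t)\le\ell_n(t)$. Over a complete frame inside one period, $a$ has nonpositive sum, because $I_n\le(1-\rho_n)T_{n,k}/\kappa$. Over any other frame or part of a frame, its sum is at most $I_n$. A window of length $l$ has at most two partial frames and at most $1+l\sigma_0/(2I_{\max})$ demand changes. Every intersection is thus of type~(A) with reserve $(\sigma_0/2,3I_{\max})$. Insert $T_{\max}\le2\kappa I_{\max}/(1-\bar\rho)$ into Eq.~\eqref{eq:main}, and use $\kappa+\kappa/(\kappa-1)=\kappa^2/(\kappa-1)$.
\end{proof}

For closed phase lists this bound applies to the original VT-MP controller, with intervals rounded up to whole slots. It quantifies both Theorem~1 and Corollary~2 of \citet{tan}.

\begin{corollary}[Load-independent intervals]\label{cor:discount}
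Let each intersection use a fixed interval $T_n\ge I_n/\delta_0$ and the discount $\delta_n=I_n/T_n$. For every $\bar\rho<1$ and every demand with $\rho_n(t)\le\bar\rho$ for all $n$ and $t$,
\[
\overline Q\le C\,\frac{\max_nT_n}{1-\bar\rho}.
\]
In particular, $T_n=\lceil I_n/\delta_0\rceil$ gives $\overline Q=O(I_{\max}/(1-\bar\rho))$.
\end{corollary}

\begin{proof}
Every intersection is of type~(C), with $\sigma=1-\bar\rho$, $b=0$ and $J_n=T_n$.
\end{proof}

Here the controller uses no load estimate, and the mean demand may change in every slot.

\section{Tightness of the Timescale and the Queue Bound}\label{sec:tight}

Consider an isolated intersection ($R=0$) with at least two phases, each serving its own single movement at unit rate. The flow ratios $y_p$ are positive and $\rho=\sum_py_p<1$. Undiscounted MP then selects a longest queue at each epoch, and we take $X=Q$.

\subsection{The exact threshold}

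Call a demand \emph{$y$-regular} if the sums of $\lambda_p(t)-y_p$ over all windows are almost surely bounded in absolute value by one constant. This class contains every demand of constant mean $y$ and also allows bounded bursts.

\begin{theorem}[Exactness of $T^*$]\label{thm:exact}
Run undiscounted MP at this intersection with a fixed interval $T>I$.
\begin{enumerate}
\item[(i)] If $T>T^*$, it is strongly stable for every $y$-regular demand with bounded arrivals.
\item[(ii)] If $T<T^*$, the total queue grows linearly for some initial condition and some deterministic $y$-regular demand with $A_p(t)\le2$.
\item[(iii)] For two phases with $y_1=y_2$ or $|y_1-y_2|>I/(2T)$, the demand in (ii) can be taken to be $A(t)\equiv y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the phases so that $y_1=y^*$, and let $c=(T+I)/(T-I)$.

(i) If $T>T_c$, take all $c_p=1$ and $g=1-\ell$. Otherwise take $c_1=1$, $c_p=c$ for $p\ne1$, and $g$ from Lemma~\ref{lem:credit} with $p^\circ=1$. In both cases $\sum_pc_p\lambda_p(t)-g(t)+\sigma$ has window sums bounded above for some $\sigma>0$.

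Let $H=\max_pQ_p$. After frame $0$, the queue of the displayed phase is within $O(T)$ of $H$. Using $x\min\{x,1\}\ge x-1$, the conditional drift of $\frac12\sum_pc_pQ_p^2$ is at most
\[
B+H(t)\Big(\sum_pc_p\lambda_p(t)-g(t)\Big)
\]
for a constant $B$. Summing and applying Lemma~\ref{lem:weight} shows that $\E H(t)$ has a bounded time average.

(ii) We construct a phase sequence that switches as often as possible, and then a demand that makes MP follow it. For $z\ge0$ let
\[
\Lambda(z)=\|z\|_1+\frac{I}{T-I}\min\big\{\|z\|_1,\ 2(\|z\|_1-\max_pz_p)\big\}.
\]
The condition $T<T^*$ says $\Lambda(y)>1$. By continuity there is $\gamma>0$ such that $z_p=(y_p-\gamma)^+$ satisfies $\Lambda(z)=1$.

A \emph{pair} consists of two frames with distinct phases $p,q$, both starting with a switch. Its mean service vector is $\frac{T-I}{2T}(e_p+e_q)$. A \emph{repeat} is one frame of phase $1$ without a switch, and its mean service vector is $e_1$. There are two cases.
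\begin{itemize}
\item If $z_1\le\|z\|_1/2$, then $\|z\|_1=(T-I)/T$. The polytope $\{f\ge0:\sum_pf_p=1,\ f_p\le\frac12\}$ has vertices $\frac12(e_p+e_q)$, so $z$ is a convex combination of pair vectors. Pairs can follow one another in any order, since each can be oriented to start with a phase different from the preceding one.
\item If $z_1>\|z\|_1/2$, give weight $2Tz_q/(T-I)$ to the pair $(q,1)$ for each $q\ne1$, and weight $z_1-\sum_{q\ne1}z_q$ to the repeat. The weights sum to $\Lambda(z)=1$, and the combination equals $z$. These blocks all end in phase $1$, so they too can follow one another in any order.
\end{itemize}

Let $\pi_j>0$ be the weights of the block types that occur. After an initial frame of phase $1$, always append a type $j$ minimizing its \emph{excess}, defined as the time spent on type $j$ minus $\pi_j$ times the time spent on all blocks. The excesses sum to zero, so the chosen one is nonpositive. Hence no excess ever exceeds $2T$, and all are bounded. The resulting phase sequence $p(t)$ therefore has potential service $S(t)$ with bounded window sums of $S(t)-z$. It uses only phases with $z_p>0$.

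Now set
\[
Q(0)=\mathbf 1+e_1,\qquad A(t)=S(t)+(y-z)+e_{p(t+1)}-e_{p(t)}.
\]
The last slot of a frame is productive, so $0\le A_p(t)\le2$. The last two terms telescope, so the demand is $y$-regular. By induction, $D=S$ and
\[
Q(t)=\mathbf 1+t(y-z)+e_{p(t)}.
\]
We have $y_p-z_p\le\gamma$, with equality whenever $z_p>0$. Thus $p(t)$ has the unique longest queue at every epoch, MP follows the constructed sequence, and the total queue grows linearly.

(iii) Let $\Delta=Q_1-Q_2$, and let frame $0$ have phase $1$ and length $T$. If $y_1=y_2$, start with both queues above $3T$ and $\Delta=(T+I)/2$. At the following epochs $\Delta$ alternates between $-(T-I)/2$ and $(T-I)/2$, so every frame starts with a switch. Every two frames add $\rho T-(T-I)>0$ to each queue.

If $y_1-y_2>I/(2T)$, start empty. Consider a frame of phase $1$ followed by a frame of phase $2$. The first begins with $\Delta\ge0$. If the second uses all its service, it ends with $\Delta\ge2T(y_1-y_2)-I>0$. Otherwise it ends with $Q_2=y_2<y_1T\le Q_1$. Phase $2$ is therefore never repeated.

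If phase $2$ occupies $k$ of the first $N$ frames, the sum of $D_1+cD_2$ over those frames is at most
\[
(N-k)T-(k-1)I+ck(T-I)=NT+I.
\]
The corresponding weighted arrivals total $NT(y_1+cy_2)=NT\Lambda(y)$, and $\Lambda(y)>1$.
\end{proof}

In this setting $T_c$ is the exact threshold when no phase carries more than half of the load, and it is too large otherwise.

\subsection{A lower bound for every controller}

The next bound is a standard setup-time argument in the spirit of \citet{pk}. It shows that the order in Corollaries~\ref{cor:vtmp} and \ref{cor:discount} cannot be improved in general.

\begin{proposition}[Unavoidable queue]\label{prop:lower}
With two phases, $y_1\ge y_2$ and $A(t)\equiv y$, every controller that loses $I$ slots at each phase change has
\[
\overline Q\ge\frac{y_2}{2}\Big(\frac{I}{1-\rho}-1\Big).
\]
\end{proposition}

\begin{proof}
Assume $\overline Q<\infty$. Then $\E\|Q(M)\|_1=o(M)$ along a subsequence of horizons $M$. Let the phase changes cut $[0,M)$ into $N$ pieces. Counting service gives $\rho M-\|Q(M)\|_1\le M-(N-2)I$, so $\E N\le(1-\rho+o(1))M/I$ along the subsequence. Over a piece of length $l$, the unserved queue sums to at least $y_2l(l-1)/2$. The Cauchy--Schwarz and Jensen inequalities give
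\[
\sum_{t<M}\E\|Q(t)\|_1\ge\frac{y_2}{2}\Big(\frac{M^2}{\E N}-M\Big).
\]
Divide by $M$ and pass to the limit.
\end{proof}

\subsection{Discussion and limitations}

The constant $C_2$ is polynomial in the network parameters of Step~1, but our bounds on $C_1$ and $1/\delta_0$ grow at least exponentially with $d$. The network results therefore describe the dependence on load and switching loss in a fixed network. They do not supply practical signal settings.

For discounting, some dependence of $\delta_0$ on the phase list is unavoidable. Given $\delta\in(0,1)$, take an isolated intersection with service vectors $(1,0)$, $(0,1)$ and $(a,a)$, where $a=1/(2-\delta)$. When the third score $P_3=a(Q_1+Q_2)$ is maximal, both queues are at most $P_3$, so both are at least $(1/a-1)P_3=(1-\delta)P_3$. A controller with discount $\delta$ that starts in one of the first two phases thus never enters the third. Equal demands strictly between $1/2$ and $a$ are then admissible but unstable.

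We do not know whether the floor $T_n\ge I_n/\delta_0$ for type~(B) is needed in networks. We also do not claim that $T>T^*$ is necessary in every network or for every arrival law. Finally, Lemma~\ref{lem:virtual} uses the deterministic turning fractions of Eq.~\eqref{eq:dyn}, and all results assume infinite storage.

\section{Conclusions}\label{sec:conc}

For MP with virtual holding, the stability of asynchronous control extends to arbitrary phase lists and comes with a queue bound that is additive in the decision interval. With VT-MP intervals, this bound has the order $I/(1-\rho)$, which is optimal in general. Above a load-independent floor, and for disjoint phases and constant mean demand, the sufficient timescale drops from $T_c$ to $T^*$. This threshold is exact for the isolated intersections and demands of Theorem~\ref{thm:exact}. Above the same floor, discounting competing phases removes the need to adapt the interval to the load. Obtaining moderate constants for standard phase plans is the main open problem.

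\appendix
\section{Construction of the flattened Lyapunov function}\label{app:flat}

This appendix proves Lemma~\ref{lem:flat}. We may assume that all $h\in\mathcal H$ are unit vectors. A \emph{flat} is a subspace $F=(\operatorname{span}\mathcal H')^\perp$ with $\mathcal H'\subseteq\mathcal H$; the whole space is a flat. Let $\Pi_F$ be the orthogonal projection onto $F$ and $k(F)$ its codimension. Define
\[
\varepsilon_k=(\alpha/4)^{d-k},\qquad a_F=\big(1+\varepsilon_{k(F)}^2\big)^{1/2},\qquad N(\xi)=\max_Fa_F|\Pi_F\xi|.
\]
Then $|\xi|\le N(\xi)\le\sqrt2\,|\xi|$. Call $F$ \emph{active} at $\xi$ if it attains the maximum.

\medskip\noindent\emph{Claim.} If $F$ is active at $\xi$, $h\in\mathcal H$ and $h\cdot\Pi_F\xi>0$, then $h\cdot\xi\ge\varepsilon_0|\xi|/\sqrt2$.

\medskip
Write $k=k(F)$ and $\zeta=\Pi_F\xi$. From $(1+\varepsilon_k^2)|\zeta|^2\ge|\xi|^2=|\zeta|^2+|\xi-\zeta|^2$ we obtain
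\[
|\xi-\zeta|\le\varepsilon_k|\zeta|,\qquad|\xi|\le\sqrt2\,|\zeta|.
\]
Since $h\cdot\zeta>0$, the vector $h$ is not in $F^\perp$, and so $|\Pi_Fh|\ge\alpha$. The flat $F'=F\cap h^\perp$ has codimension $k+1\le d$, and
\[
|\Pi_{F'}\xi|^2=|\zeta|^2-\omega^2,\qquad\text{where }\omega=\frac{h\cdot\zeta}{|\Pi_Fh|}>0.
\]
Activity of $F$ gives $(1+\varepsilon_k^2)|\zeta|^2\ge(1+\varepsilon_{k+1}^2)(|\zeta|^2-\omega^2)$. Since $4\varepsilon_k\le\varepsilon_{k+1}\le1$,
\[
\omega^2\ge\frac{\varepsilon_{k+1}^2-\varepsilon_k^2}{1+\varepsilon_{k+1}^2}|\zeta|^2\ge\frac14\varepsilon_{k+1}^2|\zeta|^2.
\]
Therefore $h\cdot\zeta\ge\frac12\alpha\varepsilon_{k+1}|\zeta|=2\varepsilon_k|\zeta|$, and
\[
h\cdot\xi\ge h\cdot\zeta-|\xi-\zeta|\ge\varepsilon_k|\zeta|\ge\varepsilon_0|\xi|/\sqrt2.
\]
This proves the claim.

Now let
\[
f(\xi)=\tfrac12\big((N(\xi)-r)^+\big)^2,\qquad\Psi(q)=\min_\xi\big\{f(\xi)+\tfrac12|q-\xi|^2\big\}.
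\]
The function $f$ is finite and convex. We use the standard properties of its Moreau envelope $\Psi$ \citep{moreau}: it is convex and differentiable, its gradient is $1$-Lipschitz, and the unique minimizer $\xi$ satisfies $\nabla\Psi(q)=q-\xi\in\partial f(\xi)$. This gives (ii). Property (i) follows from $f(0)=0$ and
\[
(|q|-r)^+\le(N(\xi)-r)^++|q-\xi|.
\]

For (iii), note that $f$ is the maximum of the finitely many convex differentiable functions $\frac12((a_F|\Pi_F\xi|-r)^+)^2$. Its subdifferential is the convex hull of the gradients of those that attain the maximum. Hence $\partial f(\xi)=\{0\}$ if $N(\xi)\le r$. Otherwise $\partial f(\xi)$ is the convex hull of the vectors
\[
(N(\xi)-r)\,a_F\,\frac{\Pi_F\xi}{|\Pi_F\xi|},\qquad F\text{ active at }\xi,
\]
each of which has norm at most $2|\xi|$.

Suppose $h\cdot\nabla\Psi(q)>0$, and let $\xi$ be the minimizer for $q$. Then $r<N(\xi)\le\sqrt2\,|\xi|$, and some active flat has $h\cdot\Pi_F\xi>0$. Also $|q|\le|\xi|+|\nabla\Psi(q)|\le3|\xi|$. The claim gives
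\[
h\cdot q-h\cdot\nabla\Psi(q)=h\cdot\xi\ge\frac{\varepsilon_0}{3\sqrt2}\max\{|q|,r\}\ge\theta\max\{|q|,r\},
\]
which is (iii).\qed

\end{document}
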